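\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N_0}
\newcommand{\LL}{\mathbb L}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title[Exponents of binary collision processes]
{On the exponent of the spectral gap of binary collision processes with finitely many states}
\author{Claude}
\date{Autonomous unpublished manuscript}

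\begin{abstract}
We consider binary collision processes given by simple averages which have finitely many states per site and are irreducible for every number $N$ of sites. We prove that the spectral gap on the complete graph, minimized over the value of the conserved quantity, is of exact order $N^{-\alpha}$. The exponent is given by a min-max formula, does not depend on the single site measure, and is either $0$ or a rational number at least $1$. Conversely, each of these numbers occurs, already with one integer valued conservation law. For example, the energy exchange model with levels $\{0,3,4,\dots,12\}$ has gap of order $N^{-5/4}$. For a nonconstant conservation law, the nearest neighbor process on a cube of side $N$ in $\Z^d$ has gap of order $N^{-\max\{2,d\alpha\}}$ if $d\ge3$. For $d=2$ this holds up to a factor $\log N$, and for $d=1$ we only obtain bounds.
\end{abstract}

\maketitle

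\section{Introduction}

The standard approach to the hydrodynamic limit of a non-gradient system uses a spectral gap of order $N^{-2}$ in a cube of side $N$, uniformly in the conserved quantities (see \cite{KL}). For binary collision processes, Sasada \cite{Sa} reduced this estimate to a uniform gap for the process of simple averages on the complete graph. By a theorem of Caputo \cite{Ca08}, the latter follows from a condition on three sites. Neither result says how large the gap is when there is no uniform gap on the complete graph.

In this paper we answer this question for irreducible models with finitely many states per site. On the complete graph, and on the lattice in dimension $d\ge3$, the gap is of the order of a power of $N$, and we determine exactly which powers occur.

We begin with a discrete energy exchange model. Let $X\subset\Z$ be a finite set of at least two energy levels, and let $\mu$ be a probability measure on $X$ with full support. Let $\nu=\nu_{N,\omega}$ be the product measure $\mu^N$ conditioned on $\sum_i\eta_i=\omega$. In a collision, two sites share their energy anew according to $\nu$. Thus, with $D_{i,j}f=\nu(f\,|\,\eta_k,\ k\ne i,j)-f$, the generators on the complete graph with $N$ sites and on $\La_N=\{1,\dots,N\}^d$ are
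\begin{equation}\label{eq:gen}
\cL^*=\frac1N\sum_{1\le i<j\le N}D_{i,j},\qquad
\cL^{*,loc}=\sum_{\{i,j\}\subset\La_N,\ \|i-j\|=1}D_{i,j}.
\end{equation}
Their spectral gaps in $L^2(\nu_{N,\omega})$ and $L^2(\nu_{N^d,\omega})$ are denoted by $\la^*(N,\omega)$ and $\la^{*,loc}(N,\omega)$, with the value $+\infty$ for a Dirac measure. We put
\[
\la^*(N)=\min_\omega\la^*(N,\omega),\qquad \la^{*,loc}(N)=\min_\omega\la^{*,loc}(N,\omega).
\]
The model is called \emph{irreducible} if $\la^*(N)>0$ for all $N\ge2$. Constants $C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on the model and on $d$, but not on $N$ or $\omega$. The results mentioned above read as follows.

\begin{theorem}[Caputo \cite{Ca08}, Sasada \cite{Sa}]\label{thm:known}
If $\la^*(3)>\frac13$, then $\inf_N\la^*(N)>0$. Moreover, for every model,
$\la^{*,loc}(N)\ge\la^*(N^d)/(96dN^2)$.
\end{theorem}

Our first result gives the order of $\la^*(N)$ under no condition other than irreducibility.

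\begin{theorem}\label{thm:power}
Let $X\subset\Z$ be finite, $|X|\ge2$, and assume that the model is irreducible. There is a number
\begin{equation}\label{eq:set}
\alpha(X)\in\{0\}\cup\big(\Q\cap[1,\infty)\big),
\end{equation}
independent of $\mu$, such that $\la^*(N)\asymp N^{-\alpha(X)}$.
\end{theorem}

In particular, there are no logarithmic corrections and no irrational exponents. The absence of exponents in $(0,1)$ comes from Caputo's argument. The next theorem shows that there is no further restriction.

\begin{theorem}\label{thm:all}
Every number in the set \eqref{eq:set} equals $\alpha(X)$ for some irreducible model with finite $X\subset\Z$. Moreover, for integers $s\ge2$ and $M\ge4s$, the model with $X=\{0,s,s+1,\dots,M\}$ is irreducible, and
\[
\la^*(N)\asymp N^{-(2s-1)/(s+1)}.
\]
\end{theorem}

We turn to the lattice. Put $R_1(N)=N$, $R_2(N)=\log N$, and $R_d(N)=1$ for $d\ge3$.

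\begin{theorem}\label{thm:lattice}
Under the assumptions of Theorem \ref{thm:power}, with $\alpha=\alpha(X)$,
\begin{equation}\label{eq:lattice}
C^{-1}\min\Big\{N^{-2},\frac{N^{-d\alpha}}{R_d(N)}\Big\}\le\la^{*,loc}(N)\le C\min\{N^{-2},N^{-d\alpha}\}.
\end{equation}
In particular, for $d\ge3$ we have $\la^{*,loc}(N)\asymp N^{-z}$ with $z=\max\{2,d\alpha\}$, and the set of all exponents $z$ of such models is $\{2\}\cup(\Q\cap[d,\infty))$.
\end{theorem}

For comparison, Theorem \ref{thm:known} would give the lower bound $N^{-2-d\alpha}$, which is therefore never of the right order when $\alpha>0$. For $d=2$ the two sides of \eqref{eq:lattice} differ by at most a factor of order $\log N$. For $d=1$ and $\alpha>1$ we do not determine the exponent.

The criterion of Theorem \ref{thm:known} was recently applied to a model with finitely many states in \cite{DCS}. For the Kac walk and for exchange models with Gamma marginals, much more precise information is now available, on the complete graph \cite{CCL} and on arbitrary graphs \cite{KQS,CQS}. The results on arbitrary graphs use the invariance of spaces of polynomials, which is not available here. For general mean field systems with finitely many states, the second eigenvalue was studied on the exponential scale in \cite{YS}. Slow mixing of reaction networks caused by the boundary of the state space was exhibited in \cite{FKY}. We have not found a general power law, or a non-integer exponent, for binary collision processes with finitely many states in the literature.

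Several ideas in the proofs are classical. Our formula for $\alpha$ is an analogue of the critical depth of Holley and Stroock \cite{HS}, with $\log N$ as the inverse temperature; the difference is that the state space grows with $N$ and the barriers are entropic. We also use sign compatible decompositions of integer vectors \cite{Gr}, the description of conditioned product measures by lattice moves \cite{DS}, and the encoding of a path by a complementary point \cite{JS}. The factor $R_d(N)$ is the order of the mean effective resistance of the cube; resistances appear in the moving particle lemma of \cite{Ch}.

In the next subsection we deduce Theorem \ref{thm:lattice} from Theorems \ref{thm:power} and \ref{thm:all}. In Section 2 we prove Theorem \ref{thm:power} for an arbitrary conservation law. In Section 3 we compute the exponent in examples and prove Theorem \ref{thm:all}.

\subsection{Proof of Theorem \ref{thm:lattice}}

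Norms and scalar products of functions are those of $L^2(\nu)$. Let $\tau_{i,j}$ exchange the coordinates $i$ and $j$, and let $\bar f$ be the average of $f$ over all permutations of the coordinates. Since $f+D_{i,j}f$ is invariant under $\tau_{i,j}$, we have, as in \cite{Sa},
\begin{equation}\label{eq:swap}
2\langle f,f-\tau_{i,j}f\rangle=\|f-\tau_{i,j}f\|^2\le4\|D_{i,j}f\|^2 .
\end{equation}
Consider a connected graph on the set of sites, and let $\theta_1$ be the smallest positive eigenvalue of its Laplacian. By the theorem of Caputo, Liggett and Richthammer \cite{CLR}, in every unitary representation of the symmetric group the sum $\sum_e(1-\tau_e)$ over the edges is at least $\theta_1$ on the orthogonal complement of the invariant vectors. Hence
\begin{equation}\label{eq:nonsym}
\frac{\theta_1}2\|f-\bar f\|^2\le\sum_e\|D_ef\|^2 .
\end{equation}

\begin{lemma}\label{lem:compare}
We have $\la^{*,loc}(N,\omega)\le2d\,\la^*(N^d,\omega)$ and
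\[
\frac1{\la^{*,loc}(N,\omega)}\le C\Big(N^2+\frac{R_d(N)}{\la^*(N^d,\omega)}\Big).
\]
\end{lemma}

\begin{proof}
Put $L=N^d$ and $\mathcal E(f)=\sum_e\|D_ef\|^2$, where $e$ runs over the edges of $\La_N$. There are at most $d(L-1)$ edges. So the average of $\mathcal E$ over all permuted copies of $f$ is at most $2d\langle f,-\cL^*f\rangle$. This proves the first inequality.

Let $\varphi_1,\dots,\varphi_{L-1}$ be orthonormal eigenvectors of the Laplacian of $\La_N$ with eigenvalues $0<\theta_1\le\dots\le\theta_{L-1}$. These eigenvalues are the numbers $\sum_{i=1}^d2(1-\cos(\pi k_i/N))\asymp|k|^2/N^2$ for $k\in\{0,\dots,N-1\}^d\setminus\{0\}$. Therefore
\[
\theta_1\asymp N^{-2},\qquad R:=\frac1{L-1}\sum_l\frac1{\theta_l}\le CR_d(N).
\]

Let $f$ be real with mean zero. Put $h_{i,j}=-D_{i,j}\bar f$. These functions have a common norm $h$, and $\langle\bar f,-\cL^*\bar f\rangle=\frac{L-1}2h^2$. Define a symmetric matrix by $U_{ij}=\langle h_{i,j},f\rangle$ for $i\ne j$ and $U_{ii}=0$. The function $\sum_{i\ne j}h_{i,j}$ is permutation invariant, so $\sum_{i,j}U_{ij}=L(L-1)h^2$. Since $U$ has trace zero,
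\begin{equation}\label{eq:trace}
\sum_l\varphi_l\cdot U\varphi_l=-(L-1)h^2 .
\end{equation}

Fix an edge $e=\{i,j\}$. For $k\notin e$ we have $U_{ik}-U_{jk}=\langle h_{i,k},f-\tau_ef\rangle$. Let $m$ be the mean of these numbers ($m=0$ if $L=2$), and put $c_k=U_{ik}-U_{jk}-m$ for all $k$. The products $\langle h_{i,k},h_{i,k'}\rangle$, $k\ne k'$, have a common value, which is at least $-h^2$. As $\sum_{k\notin e}c_k=0$, this gives $\|\sum_{k\notin e}c_kh_{i,k}\|^2\le2h^2\sum_{k\notin e}c_k^2$. On the other hand,
\[
\sum_{k\notin e}c_k^2=\Big\langle\sum_{k\notin e}c_kh_{i,k},\,f-\tau_ef\Big\rangle .
\]
By \eqref{eq:swap} we get $\sum_{k\notin e}c_k^2\le8h^2\|D_ef\|^2$. Furthermore $|U_{ij}|\le h\|D_ef\|$ and $|m|\le2h\|D_ef\|$, so that $c_i^2+c_j^2=2U_{ij}^2+2m^2\le10h^2\|D_ef\|^2$.

Let $\Pi$ be the orthogonal projection of $\R^{\La_N}$ onto the vectors with sum zero. Summing over the edges, we obtain
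\[
\sum_l\theta_l|\Pi U\varphi_l|^2=\sum_{e=\{i,j\}}|\Pi U(\mathbf 1_i-\mathbf 1_j)|^2\le18h^2\mathcal E(f).
\]
By \eqref{eq:trace} and the Cauchy--Schwarz inequality, $(L-1)^2h^4\le18(L-1)Rh^2\mathcal E(f)$. Thus
\[
\la^*(L,\omega)\|\bar f\|^2\le\tfrac{L-1}2h^2\le9R\,\mathcal E(f).
\]
Together with \eqref{eq:nonsym}, this proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Since $D_{i,j}\eta_i=(\eta_j-\eta_i)/2$, the function $f=\sum_i\varphi_1(i)\eta_i$ satisfies $-\cL^{*,loc}f=\frac12\theta_1f$. It is not identically zero, so $\la^{*,loc}(N)\le CN^{-2}$. The other bounds in \eqref{eq:lattice} follow from Lemma \ref{lem:compare} and Theorem \ref{thm:power}. The last assertion follows from Theorem \ref{thm:all}.
\end{proof}

\section{General setting}

Let $X$ be any finite set with $|X|\ge2$, let $\mu$ be a probability measure on $X$ with full support, and let $\xi:X\to\R^m$. Now $\nu_{N,\omega}$ is $\mu^N$ conditioned on $\sum_i\xi(\eta_i)=\omega$. The generators, the gaps and irreducibility are defined as before. \emph{Throughout this section the model is assumed to be irreducible.}

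Write $\N=\{0,1,2,\dots\}$. For $u\in\R^X$ let $u^+,u^-\ge0$ be its positive and negative parts, and put $\#u=\sum_xu_x$ and $\xi(u)=\sum_xu_x\xi(x)$. The unit vectors are denoted by $e_x$. Define
\[
\LL=\{g\in\Z^X:\ \#g=0,\ \xi(g)=0\},\qquad V=\LL^\perp\subset\R^X .
\]
Thus $V$ is the space of additive conserved quantities. It is a rational subspace.

A \emph{profile} is a pair $(S,\ell)$ with $\emptyset\ne S\subset X$ and $\ell\in V$, such that $\ell\ge0$ on $S$ and $\ell\le0$ on $S^c$. It is \emph{normalized} if $\max_x\ell_x=1$. It then describes an equilibrium in which the mean number of sites in state $x$ is of order $N^{\ell_x}$.

Let $M_S=\Z^S\times\N^{S^c}$. An \emph{$S$-step} is a triple $(r,p,q)$ with
\[
r\in M_S,\qquad p,q\in\N^X,\qquad \#p=\#q=2,\qquad\xi(p)=\xi(q).
\]
It leads from $r+p$ to $r+q$, and we call $r$ its vector of \emph{spectators}. Negative entries mean that states in $S$ may be borrowed. An \emph{$S$-path} is a finite sequence of consecutive $S$-steps. For $g\in\LL\setminus\{0\}$ there is an $S$-path from $g^-$ to $g^+$: take $x\in S$, join $g^-+e_x$ to $g^++e_x$ by irreducibility, and subtract $e_x$. We define
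\begin{align*}
H(S,\ell,g)&=\inf_{\gamma}\ \max_{(r,p,q)\in\gamma}\ \ell^+\cdot r,\\
\Delta(S,\ell,g)&=H(S,\ell,g)-\max\{\ell^+\cdot g^-,\ \ell^+\cdot g^+\},
\end{align*}
where $\gamma$ runs over the $S$-paths from $g^-$ to $g^+$. Finally,
\begin{equation}\label{eq:alpha}
\alpha=\max\Big\{0,\ 1+\sup\Delta(S,\ell,g)\Big\},
\end{equation}
where the supremum is over all normalized profiles and all $g\in\LL\setminus\{0\}$. If $\LL=\{0\}$, then $\alpha=0$. Note that $\alpha$ does not involve $\mu$.

\begin{theorem}\label{thm:general}
For every irreducible model with $2\le|X|<\infty$, the number $\alpha$ in \eqref{eq:alpha} belongs to $\{0\}\cup(\Q\cap[1,\infty))$, and
\[
\la^*(N)\asymp N^{-\alpha}.
\]
If $\xi$ is not constant, then \eqref{eq:lattice} holds as well.
\end{theorem}

Theorem \ref{thm:power} is the case $X\subset\Z$, $\xi(x)=x$.

\begin{remark}
One may replace $D_{i,j}$ in \eqref{eq:gen} by any two site generator which is reversible for each $\nu_{2,\omega}$ and irreducible on its support. Let $\la(2)$ and $\kappa$ be the smallest and the largest nonzero eigenvalue of minus the generator for $N=2$. By \cite[Theorem 2.2]{Sa}, both gaps then change by a factor between $2\la(2)$ and $2\kappa$. Hence all our estimates hold for these processes too.
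\end{remark}

\subsection{Reduction to finitely many paths}

Every pointed rational polyhedral cone has a finite subdivision into cones each of which is generated by a part of a basis of the lattice \cite[Section 2.6]{Fu}. We apply this to the lattice $\LL$ and to the intersections of $V^\perp$ with the closed orthants of $\R^X$. We obtain a finite set $\cG=-\cG\subset\LL\setminus\{0\}$ such that every $h\in\LL$ can be written as
\begin{equation}\label{eq:decomp}
h=t_1g_1+\dots+t_kg_k ,
\end{equation}
where the $t_j$ are positive integers, and the $g_j\in\cG$ are linearly independent and lie in one closed orthant. In particular $k\le|X|$ and $h^\pm=\sum_jt_jg_j^\pm$.

Let $\beta$ be defined by \eqref{eq:alpha} with $g$ restricted to $\cG$. We shall see that $\beta=\alpha$. By homogeneity,
\begin{equation}\label{eq:beta}
\Delta(S,\ell,g)\le(\beta-1)\max_x\ell^+_x\qquad\text{for all profiles and all }g\in\cG .
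\end{equation}
(If $\ell^+=0$, both sides vanish.)

\begin{lemma}\label{lem:finite}
For each $S$ and $g$ there is a finite family of $S$-paths from $g^-$ to $g^+$ such that, for every profile $(S,\ell)$, the infimum defining $H(S,\ell,g)$ is attained in this family. The number $\beta$ is rational, and if $\cG\ne\emptyset$ the supremum in its definition is attained.
\end{lemma}

\begin{proof}
On a path starting from $g^-$ we have $\ell\cdot(r+p)=\ell\cdot g^-$ at every step. Therefore
\begin{equation}\label{eq:height}
\ell^+\cdot r=\ell\cdot g^--\ell\cdot p+\ell^-\cdot r .
\end{equation}
Since $\ell^-$ vanishes on $S$, the right-hand side depends on the step only through its \emph{label} $(p,r|_{S^c})$, and it is nondecreasing in $r|_{S^c}\in\N^{S^c}$.

Write $(p,\rho)\le(p',\rho')$ if $p=p'$ and $\rho\le\rho'$. By Dickson's lemma this is a well-quasi-order, that is, every set of labels has a finite subset such that each of its elements lies above an element of that subset. Higman's theorem \cite{Hi} states that the finite sequences over a well-quasi-ordered set are again well-quasi-ordered, where one sequence is below another if it is termwise below a subsequence of it. We apply this to the sequences of labels of all $S$-paths from $g^-$ to $g^+$. We get finitely many paths such that every path lies above one of them. If $\gamma$ lies below $\gamma'$, then $\max_\gamma\ell^+\cdot r\le\max_{\gamma'}\ell^+\cdot r$ for every profile $(S,\ell)$. This proves the first claim.

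Consequently, for fixed $S$ and $g$, the number $\Delta$ is obtained by maxima and minima from finitely many integer linear forms in $\ell^+$. The vectors $\ell^+=\ell\mathbf 1_S$ of the normalized profiles form a finite union of compact rational polytopes. On such a set the maximum is attained and is rational.
\end{proof}

\subsection{Occupation numbers}

Let $n(\eta)\in\N^X$ count the sites in each state. Under $\nu_{N,\omega}$ this vector lies in
\[
\cS=\{n\in\N^X:\ \#n=N,\ \xi(n)=\omega\},
\]
and its law is proportional to $W(n)=\prod_x\mu(x)^{n_x}/n_x!$. For $n\in\cS$ we define $a=a(n)$ by $a_x=\log(n_x+1)$. Then $\max a=\log N+O(1)$. For $u$ in a fixed finite subset of $\Z^X$ with $n+u\ge0$,
\begin{equation}\label{eq:ratio}
W(n+u)\asymp W(n)\,e^{-a\cdot u}.
\end{equation}
For a function $F$ on $\cS$ and $B\subset\cS$, put
\[
\cV_B(F)=\min_c\sum_{n\in B}W(n)|F(n)-c|^2,\qquad
\cD(F)=\sum_{k,p,q}W(k)|F(k+p)-F(k+q)|^2 .
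\]
The last sum is over $k,p,q\in\N^X$ with $\#p=\#q=2$ and $k+p,k+q\in\cS$.

The probability that $(\eta_1,\eta_2)$ and $(\eta_3,\dots,\eta_N)$ have occupation numbers $p$ and $k$ is $2W(p)W(k)/(N(N-1)W(\cS))$. Hence, for $f(\eta)=F(n(\eta))$,
\begin{equation}\label{eq:forms}
\Var_\nu(f)=\frac{\cV_\cS(F)}{W(\cS)},\qquad
\langle f,-\cL^*f\rangle=\frac{N-1}2\|D_{1,2}f\|^2\asymp\frac{\cD(F)}{N\,W(\cS)} .
\end{equation}
These $f$ are exactly the permutation invariant functions. They form an invariant subspace of $\cL^*$. On its orthogonal complement $-\cL^*\ge\frac12$, by \eqref{eq:nonsym} for the complete graph, where $\theta_1=N$. Finally, testing with a function of $\eta_1$ gives $\la^*(N)\le1$.

\subsection{The upper bound}

\begin{proposition}\label{prop:upper}
For every normalized profile $(S,\ell)$ and every $g\in\LL\setminus\{0\}$ there is a constant $C$ such that $\la^*(N)\le CN^{-1-\Delta(S,\ell,g)}$ for all $N\ge2$.
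\end{proposition}

\begin{proof}
Put $H=H(S,\ell,g)$. Call an $S$-step, or its label, \emph{low} if the right-hand side of \eqref{eq:height} is smaller than $H$. The reverse of a low step is low. Thus, being joined by low steps is an equivalence relation $\approx$ on $M_S$. It is invariant under translations by $\Z^S$, and $g^-\not\approx g^+$ by the definition of $H$.

The set $G=\{y\in\Z^S:g^-+y\approx g^-\}$ is a subgroup. For a character $\chi$ of $\Z^S/G$, define
\[
F(u)=\begin{cases}\chi(y)&\text{if }u\approx g^-+y\text{ for some }y\in\Z^S,\\0&\text{otherwise.}\end{cases}
\]
Then $|F|\le1$, low steps do not change $F$, and $F(u+y)=\chi(y)F(u)$ for $y\in\Z^S$. If $g^+\approx g^-+y_0$ for some $y_0$, then $y_0\notin G$, and we choose $\chi$ with $\chi(y_0)\ne1$. Otherwise we take $\chi=1$. In both cases there is $c_0>0$ with
\begin{equation}\label{eq:separate}
|F(g^++y)-F(g^-+y)|=c_0\qquad\text{for all }y\in\Z^S .
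\end{equation}

Let $\mu_N$ be the probability measure proportional to $\mu(x)N^{\ell_x}$. Then $z_x:=N\mu_N(x)\asymp N^{\ell_x}$. Let $P$ be its $N$-fold product, with expectation $E$. Since $\ell\in V$, the measure $P$ conditioned on $\omega=\sum_i\xi(\eta_i)$ is $\nu_{N,\omega}$. For $f(\eta)=F(n(\eta))$ we therefore have
\begin{equation}\label{eq:test}
\la^*(N)\,E[\Var(f\,|\,\omega)]\le\frac{N-1}2E|D_{1,2}f|^2 .
\end{equation}

Let $p$ be the occupation vector of $(\eta_1,\eta_2)$, and let $\rho$ be that of $(\eta_3,\dots,\eta_N)$ restricted to $S^c$. Then $|D_{1,2}f|\le2$, and $D_{1,2}f=0$ if the label $(p,\rho)$ is low. A given label has probability at most
\[
CN^{\ell\cdot p-2}\prod_{x\notin S}\frac{z_x^{\rho_x}}{\rho_x!}
\le CN^{\ell\cdot p-\ell^-\cdot\rho-2}\prod_{x\notin S}\frac{C^{\rho_x}}{\rho_x!}.
\]
If it is not low, then $\ell\cdot p-\ell^-\cdot\rho\le\ell\cdot g^--H$. Summing over the labels, we see that the right-hand side of \eqref{eq:test} is at most $CN^{\ell\cdot g^--H-1}$.

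To bound the left-hand side from below, we may take $N$ large. Let $\mathcal A$ be the set of $n$ with $\#n=N$ such that $n_x=g^-_x$ when $\ell_x\le0$, and $z_x/2\le n_x\le2z_x$ when $\ell_x>0$. The first group of conditions has probability of order $N^{-\ell^-\cdot g^-}$, because $\mu_N(\ell\le0)=O(1/N)$. Given these conditions, the second group has probability tending to one, by Chebyshev's inequality.

For $n\in\mathcal A$ we have $n\ge g^-$, $n-g^-\in\Z^S$ and $a(n)=\ell^+\log N+O(1)$. By \eqref{eq:ratio}, the probabilities of the occupation vectors $n+g$ and $n$ satisfy $P(n+g)\asymp N^{-\ell^+\cdot g}P(n)$. These two vectors have the same $\omega$, and each vector belongs to at most two such pairs. By \eqref{eq:separate},
\begin{align*}
E[\Var(f\,|\,\omega)]&\ge\frac{c_0^2}4\sum_{n\in\mathcal A}\min\{P(n),P(n+g)\}\\
&\ge C^{-1}N^{-\ell^-\cdot g^-}\min\{1,N^{-\ell^+\cdot g}\}
=C^{-1}N^{\ell\cdot g^--\max\{\ell^+\cdot g^-,\,\ell^+\cdot g^+\}}.
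\end{align*}
Inserting both estimates in \eqref{eq:test} completes the proof.
\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
We have $\la^*(N)\ge C^{-1}N^{-\beta}$ for all $N\ge2$.
\end{proposition}

The proof has two ingredients. The first is a Poincar\'e inequality for the moves in $\cG$. The second replaces such a move by binary collisions.

\begin{lemma}\label{lem:box}
Let $B\neq\emptyset$ be the intersection of $\cS$ with a product of intervals, and put $\sigma_g=\min_{x\in\supp g}\max_{n\in B}(n_x+1)$. Then, with $C$ independent of $B$,
\[
\cV_B(F)\le C\sum_{g\in\cG}\sigma_g\sum_{\substack{n:\ n,\,n+g\in B\\ W(n)\le W(n+g)}}W(n)|F(n+g)-F(n)|^2 .
\]
\end{lemma}

\begin{proof}
Let $E_gF(n)$ be the $W$-average of $F$ over the line $B\cap(n+\Z g)$. For $n,n'\in B$, decompose $n'-n$ as in \eqref{eq:decomp}, and put
\[
m_j=n+\sum_{i\le j}t_ig_i,\qquad m_j'=n+n'-m_j\qquad(0\le j\le k).
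\]
Both points lie coordinatewise between $n$ and $n'$, and hence in $B$. By the log-concavity of $1/n_x!$ we have $W(n)W(n')\le W(m_j)W(m_j')$. For given $(g_1,\dots,g_k)$ and $j$, the pair $(m_j,m_j')$ determines $(n,n')$, since $m_j'-m_j$ determines the $t_i$ by linear independence. Moreover,
\[
|F(n)-F(n')|^2\le2k\sum_{j=1}^k\Big(|F-E_{g_j}F|^2(m_{j-1})+|F-E_{g_j}F|^2(m_j)\Big).
\]
We multiply by $W(n)W(n')$, sum over $n,n'$, and divide by $2W(B)$. This gives
\[
\cV_B(F)\le C\sum_{g\in\cG}\sum_{m\in B}W(m)|F-E_gF|^2(m).
\]

It remains to treat one line. Put $\sigma=\sigma_g$. Write the line as $\{n+tg\}$, where $n$ maximizes $W$ on it and $t$ runs over an interval of at most $\sigma$ integers. Denote the values of $W$ and $F$ by $W_t$ and $F_t$, with $W_t=0$ outside the interval.

For an interior $t$, the coordinate $x$ contributes to $W_{t-1}W_{t+1}/W_t^2$ the factor $i!^2/((i-j)!\,(i+j)!)\le1$, where $i=n_x+tg_x$ and $j=|g_x|$. For the coordinate which realizes $\sigma$, this factor is at most $i/(i+j)\le e^{-1/\sigma}$. Hence $W_{t+1}\le e^{-t/\sigma}W_t$ for $t\ge0$, and so $tW_{t+1}\le\sigma(W_t-W_{t+1})$. For $u\ge1$ it follows that
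\[
\sum_{t\ge u}tW_t\le uW_u+2\sum_{t\ge u}tW_{t+1}\le3\sigma W_u .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{t\ge1}W_t|F_t-F_0|^2\le\sum_{u\ge1}|F_u-F_{u-1}|^2\sum_{t\ge u}tW_t\le3\sigma\sum_{u\ge1}W_u|F_u-F_{u-1}|^2 .
\]
Here $W_u\le W_{u-1}$. The same argument applies to $t\le-1$. Since $\cG=-\cG$, the lemma follows.
\end{proof}

Fix the families of Lemma \ref{lem:finite} for all $S$ and all $g\in\cG$. Let $J\ge1$ be an integer which bounds the lengths of these paths, all $|g_x|$, and all $|r_x-g_x^-|$ occurring in them. Put $\delta_0=\log(J+1)$, so that $a_x\ge\delta_0$ means $n_x\ge J$. Let $\cD_n(F)$ be the part of the sum $\cD(F)$ with $\|k-n\|_\infty\le J$. Then $\sum_n\cD_n(F)\le C\cD(F)$.

Let $n\in\cS$, $a=a(n)$ and $A>0$. We say that $g\in\cG$ is \emph{$A$-active at level $\delta$} for $n$ if
\[
a\ge\delta\ \text{ on }\supp g^-\qquad\text{and}\qquad(a\vee\delta)\cdot g\le-A .
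\]
Here $a\vee\delta$ is the coordinatewise maximum. In this case $g$ is also $A$-active at all lower levels, and $a\cdot g\le-A$. So an active move increases the weight. The next lemma shows that, in the absence of active moves, the part of $a$ above the level $\delta$ is close to a profile, and that \eqref{eq:beta} can be applied to it.

\begin{lemma}\label{lem:path}
For every $A>0$ there is $C_A$ with the following property. Let $g\in\cG$, $n,n+g\in\cS$ and $\delta_0\le\delta\le\max a$, where $a=a(n)$. Assume that
\begin{enumerate}
\item[(i)] $\delta=\max a$, or no element of $\cG$ is $A$-active at level $\delta$ for $n$;
\item[(ii)] $a\ge\delta-A$ on $\supp g^-$, and $(a\vee\delta)\cdot g\le A$.
\end{enumerate}
Then $e^\delta\,W(n)|F(n+g)-F(n)|^2\le C_AN^{\beta-1}\cD_n(F)$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $A$. Put $S=\{x:a_x\ge\delta\}$, which is not empty. We claim that there is a profile $(S,\ell)$ with
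\begin{equation}\label{eq:near}
a\vee\delta=\delta+\ell^++O(1).
\end{equation}
If $\delta=\max a$, take $\ell=0$. Otherwise, consider the linear system in $b\in\R^X$
\[
b\ge0,\qquad b=0\ \text{ on }S^c,\qquad b\cdot h\ge0\ \text{ for all }h\in\cG\text{ with }\supp h^-\subset S .
\]
By (i) and $\#h=0$, the vector $(a\vee\delta)-\delta$ violates each condition by at most $A$. Hoffman's theorem \cite{Ho} states that, for a consistent finite system of linear inequalities, the distance from any point to the set of solutions is at most a constant times its largest violation. Hence there is a solution $b=(a\vee\delta)-\delta+O(1)$.

By \eqref{eq:decomp}, the vectors $h$ in the system generate the rational cone $\{h\in V^\perp:h\ge0\text{ on }S^c\}$. By Farkas' lemma, $b=\ell+v$ with $\ell\in V$, $v\ge0$, and $v=0$ on $S$. Then $(S,\ell)$ is a profile and $\ell^+=b$. This proves \eqref{eq:near}.

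Take a path from the fixed family which attains $H(S,\ell,g)$, and translate it by $n-g^-\ge0$. The new spectators $k=n-g^-+r$ are nonnegative, since $r\ge0$ on $S^c$ and $n\ge J$ on $S$. Thus we have a path in $\cS$ from $n$ to $n+g$, and all its steps occur in $\cD_n(F)$.

By (ii) and \eqref{eq:near}, $\ell^+\cdot g^+\le\ell^+\cdot g^-+C$. Also $\max\ell^+=\log N-\delta+O(1)$. So \eqref{eq:beta} gives, for each step,
\[
\ell^+\cdot(r-g^-)\le(\beta-1)(\log N-\delta)+C .
\]
The vector $(a\vee\delta)-a$ is nonnegative, vanishes on $S$, and is at most $A$ on $\supp g^-$. Since $\#r-\#g^-=-2$, we obtain
\begin{align*}
a\cdot(r-g^-)&\le(a\vee\delta)\cdot(r-g^-)+C\le\ell^+\cdot(r-g^-)-2\delta+C\\
&\le(\beta-1)\log N-(\beta+1)\delta+C .
\end{align*}
By \eqref{eq:ratio} and $\beta\ge0$, this means $e^\delta W(n)\le CN^{\beta-1}W(k)$. The Cauchy--Schwarz inequality along the path completes the proof.
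\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
By irreducibility we may take $N$ large. By \eqref{eq:forms} and the lines after it, it is enough to prove
\begin{equation}\label{eq:goal}
\cV_\cS(F)\le CN^{\beta-1}\cD(F).
\end{equation}
If $\cG=\emptyset$, then $\cS$ is one point and there is nothing to prove. Otherwise, by \eqref{eq:ratio} we can fix $K\ge1$ such that $g\in\cG$, $n+g\ge0$ and $a\cdot g\le-K$ imply $W(n+g)\ge4|\cG|W(n)$. Call $n\in\cS$ \emph{unstable} if some $g\in\cG$ is $K$-active at level $\delta_0$ for $n$, and \emph{stable} otherwise.

\emph{Step 1: unstable points.} Let $n$ be unstable. Let $\delta^*\in[\delta_0,\max a]$ be the highest level at which some element of $\cG$ is $K$-active, and let $g(n)$ be such an element. Then $\Phi(n)=n+g(n)$ belongs to $\cS$, and $W(\Phi(n))\ge4|\cG|W(n)$. Lemma \ref{lem:path} applies to $g(n)$ with $\delta=\min\{\delta^*+1,\max a\}$ and $A=K+J|X|$. So, for any constant $c$,
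\[
W(n)|F(n)-c|^2\le CN^{\beta-1}\cD_n(F)+\frac1{2|\cG|}W(\Phi(n))|F(\Phi(n))-c|^2 .
\]
Each point has at most $|\cG|$ preimages under $\Phi$. Summing over the unstable points and absorbing the last term, we get
\begin{equation}\label{eq:drift}
\sum_{n\in\cS}W(n)|F(n)-c|^2\le CN^{\beta-1}\cD(F)+2\sum_{n\text{ stable}}W(n)|F(n)-c|^2 .
\end{equation}
A maximizer of $W$ on $\cS$ is stable, so stable points exist.

\emph{Step 2: stable points are comparable.} We show that there is a constant $C_1$ such that $\|a-a'\|_\infty\le C_1$ whenever $n,n'\in\cS$ are stable, $a=a(n)$ and $a'=a(n')$.

Suppose that $n'_x>n_x$. In the decomposition \eqref{eq:decomp} of $n'-n$ there is a term $tg$ with $g_x>0$ and $t\ge(n'_x-n_x)/(J|X|)$. If $t<J$, then $n'_x-n_x$ is bounded, and so is $a'_x-a_x$. If $t\ge J$, then $n\ge J$ on $\supp g^-$ and $n'\ge J$ on $\supp g^+$. At level $\delta_0$, the move $g$ is not $K$-active for $n$, and $-g$ is not $K$-active for $n'$. Therefore
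\[
\big((a'\vee\delta_0)-(a\vee\delta_0)\big)\cdot g<2K .
\]
All terms of this scalar product are nonnegative, because the signs of $g$ agree with those of $n'-n$. Hence $a'_x-a_x\le2K+\delta_0$.

\emph{Step 3: the box around the stable points.} Let $B$ be the intersection of $\cS$ with the smallest product of intervals containing all stable points. Fix a stable point $n^0$. By Step 2, $\|a(n)-a(n^0)\|_\infty\le C_1$ for all $n\in B$.

Put $\delta_1=\delta_0+C_1$ and let $A\ge K+C_1J|X|$. For $n\in B$, no element of $\cG$ is $A$-active at a level $\delta\ge\delta_1$. Indeed, such an element would be $K$-active at level $\delta_0$ for $n^0$.

Now let $g\in\cG$ and $n,n+g\in B$ with $W(n)\le W(n+g)$. By \eqref{eq:ratio}, $a\cdot g\le C$. Put
\[
\delta=\max\Big\{\delta_1,\ \min_{x\in\supp g}a_x\Big\}.
\]
Then $\delta\le\max a$ for large $N$, and $a\ge\delta-\delta_1$ on $\supp g$. So the assumptions of Lemma \ref{lem:path} hold for a sufficiently large constant $A$. Also $\sigma_g\le Ce^\delta$. Lemmas \ref{lem:box} and \ref{lem:path} give $\cV_B(F)\le CN^{\beta-1}\cD(F)$. Together with \eqref{eq:drift}, this proves \eqref{eq:goal}.
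\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

Propositions \ref{prop:upper} and \ref{prop:lower} together imply $1+\Delta(S,\ell,g)\le\beta$ for every normalized profile and every $g\in\LL\setminus\{0\}$. Hence $\alpha=\beta$, and $\alpha$ is rational by Lemma \ref{lem:finite}. The bound $\la^*(N)\le CN^{-\alpha}$ follows from $\la^*(N)\le1$ if $\alpha=0$, and otherwise from Proposition \ref{prop:upper} applied to a maximizer. Thus $\la^*(N)\asymp N^{-\alpha}$.

Suppose that $\alpha<1$. Then $k\la^*(k)>1$ for some $k\ge4$. We use the argument of \cite{Ca08}, which is written there for $k=3,4$. For a set $I$ of sites let $T_I=-\sum_{\{i,j\}\subset I}D_{i,j}$, and let $T=-N\cL^*$. Then $T^2=T+Q_1+Q_2$, where $Q_1$ and $Q_2$ are the sums of $D_eD_{e'}$ over the pairs $e,e'$ with exactly one common site and with no common site, respectively. For disjoint pairs the projections $-D_e$ commute, so $Q_2\ge0$. Summing $T_I^2\ge k\la^*(k)T_I$ over all $I$ with $|I|=k\le N$ gives
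\[
\binom{N-3}{k-3}Q_1+\binom{N-4}{k-4}Q_2\ge(k\la^*(k)-1)\binom{N-2}{k-2}T .
\]
Since $\binom{N-4}{k-4}\le\binom{N-3}{k-3}$, it follows that $T^2\ge(k\la^*(k)-1)\frac{N-2}{k-2}\,T$. By irreducibility, $\inf_N\la^*(N)>0$, and so $\alpha=0$.

Finally, the proof of Lemma \ref{lem:compare} does not use the form of $\xi$. In the proof of Theorem \ref{thm:lattice} it suffices to replace $\eta_i$ by a nonconstant component of $\xi(\eta_i)$. This gives \eqref{eq:lattice}. \qed

\section{Examples}

In this section $X\subset\N$ and $\xi(x)=x$. Then $V$ consists of the affine functions on $X$. We refer to a site in state $x$ as a particle of energy $x$.

\subsection{Energy levels in a numerical semigroup}

Let $\Gamma\subsetneq\N$ be closed under addition, and assume that it contains $0$ and all large integers. We use the following notation:
\begin{itemize}
\item $s\ge2$ is the least positive element of $\Gamma$;
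\item $t$ is the least element of $\Gamma$ which is not a multiple of $s$;
\item $c\ge s$ is the least integer such that $\Gamma$ contains all integers $\ge c$;
\item $Y=\{y\in\Gamma:y-s\notin\Gamma\}$ and $w=c+s-1$.
\end{itemize}
The set $Y$ consists of the least element of $\Gamma$ in each residue class modulo $s$. Its largest element is $w$, and its least positive element is $t$.

If $s$ and $t$ are coprime, we define $\psi(x)\in\{0,\dots,s-1\}$ by $x\equiv\psi(x)t\pmod s$.

\begin{theorem}\label{thm:semigroup}
Let $M\ge4c$ be an integer and $X=\Gamma\cap[0,M]$. The model is irreducible, and $\alpha(X)\le w/t$. Assume moreover that $s$ and $t$ are coprime and that
\begin{equation}\label{eq:cond}
x,y\in\Gamma,\quad\psi(x)+\psi(y)\ge s\qquad\Longrightarrow\qquad x+y\ge w+t .
\end{equation}
Then $\alpha(X)=w/t$.
\end{theorem}

\begin{proof}
\emph{Irreducibility.} One collision can turn a pair of total energy $\sigma$ into
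\[
(0,\sigma)\ \text{ if }\sigma\le M,\qquad(c,\sigma-c)\ \text{ if }M<\sigma<M+c,\qquad(\sigma-M,M)\ \text{ if }\sigma\ge M+c .
\]
Let $N\ge3$. Suppose first that $\omega\le NM/2$. Then some three particles have total energy at most $3M/2$. Apply the above collision to two of them. It produces a particle of energy $0$, or one of energy at least $M-c$. In the latter case, the other two particles of the triple have total energy at most $M/2+c\le M$, and their collision produces a $0$.

Suppose next that $\omega>NM/2$. Then some three particles have total energy at least $3M/2$. A collision of two of them produces a particle of energy $M$, or one of energy at most $c$. In the latter case, the other two have total energy at least $3M/2-c\ge M+c$, and their collision produces an $M$.

Collisions also realize all permutations. So from every configuration we can reach one in which $\eta_N$ has a value that depends only on $(N,\omega)$. Irreducibility follows by induction from the trivial case $N=2$.

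\emph{Upper bound on $\alpha$.} Let $(S,\ell)$ be a normalized profile and $g\in\LL\setminus\{0\}$. We show that $\Delta\le w/t-1$. If $\ell\equiv1$, then $\Delta=-2$.

Suppose that $\ell$ is decreasing, so that $\ell_x=1-x/T$ with $T>0$. Then $0\in S$, and particles of energy $0$ may be borrowed. With $\phi(x)=\min\{x,T\}$ we have $\ell^+=1-\phi/T$. For the spectators $r$ of a path starting from $u\in\N^X$,
\[
\ell^+\cdot r-\ell^+\cdot u=-2+\phi\cdot(u-r)/T .
\]
It is therefore enough to join every $u\in\N^X$ to a vector that depends only on $\#u$ and $\xi(u)$, by steps which satisfy
\begin{equation}\label{eq:loss}
\phi\cdot(u-r)\le(1+w/t)T .
\end{equation}
Indeed, we can then follow this path from $g^-$ and return along the corresponding path to $g^+$.

First, we apply the step $(x,0)\to(x-s,s)$ as long as there is a particle $x\notin Y\cup\{s\}$. Since $\phi$ is subadditive, splitting a particle does not decrease the total value of $\phi$. Hence $\phi\cdot(u-r)\le T$ at each of these steps. We reach a vector $u'$ with $\phi\cdot u'\ge\phi\cdot u$. It consists of particles of energy $0$ and $s$, and of particles $z_1,\dots,z_k\in Y\setminus\{0\}$.

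Next, write $z_1+\dots+z_j=y_j+k_js$ with $y_j\in Y$ and $k_j\in\N$, where $y_0=k_0=0$. For $j=0,\dots,k-1$ we apply $(y_j,z_{j+1})\to(y_j+z_{j+1},0)$, which is allowed because $2w\le4c\le M$. Then we split off particles of energy $s$ from the new particle until it has energy $y_{j+1}$.

Put $\theta=\phi(t)/t\le T/t$. Since $\phi(x)/x$ is nonincreasing, $\phi(z_i)\le\theta z_i$ and $\phi(s)\ge\theta s$. Hence, at every step of round $j$,
\[
\phi\cdot(u'-r)\le\phi(z_{j+1})+\sum_{i\le j}\phi(z_i)-k_j\phi(s)\le T+\theta y_j\le(1+w/t)T .
\]
This proves \eqref{eq:loss}. At the end there is one particle in $Y$, and all the others have energy $0$ or $s$. Such a vector is determined by $\#u$ and $\xi(u)$.

If $\ell$ is increasing, we replace $x$ by $M-x$. The reflected set of levels contains $0,1,\dots,M-c$, and $M-c\ge\lceil M/2\rceil$. So any particle of reflected energy $x\ge2$ can be split into $\lfloor x/2\rfloor$ and $\lceil x/2\rceil$. We continue until only the values $0$ and $1$ remain. As above, $\phi\cdot(u-r)\le T$ at each step, and $\Delta\le-1$.

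\emph{Lower bound on $\alpha$.} Assume \eqref{eq:cond}. Take
\[
\ell_x=1-x/t,\qquad S=X\cap[0,t],\qquad g=te_s-se_t-(t-s)e_0 .
\]
Since $\ell\ge0$ on $\supp g$, we have $\ell^+\cdot g^\pm=\ell\cdot g^-$. If $x,y\in X$ and $x+y<w+t$, then $\psi(x)+\psi(y)=\psi(x+y)$ by \eqref{eq:cond}. So collisions of total energy less than $w+t$ conserve the total value of $\psi$.

But $\psi\cdot g=-s\ne0$. Hence every $S$-path from $g^-$ to $g^+$ has a step with $\xi(p)\ge w+t$. For this step, \eqref{eq:height} gives
\[
\ell^+\cdot r\ge\ell\cdot g^--2+(w+t)/t .
\]
Thus $\Delta(S,\ell,g)\ge w/t-1$, and $\alpha(X)\ge w/t$.
\end{proof}

\subsection{Energy exchange with a threshold}

Let $\Gamma=\{0,s,s+1,\dots\}$ with $s\ge2$. Then $t=s+1$, $c=s$, $w=2s-1$, and $\psi(x)$ is the residue of $x$ modulo $s$. If $\psi(x)+\psi(y)\ge s$, then both residues are nonzero, and
\[
x+y\ge2s+\psi(x)+\psi(y)\ge3s=w+t .
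\]
By Theorem \ref{thm:semigroup}, $\alpha(X)=(2s-1)/(s+1)$ for $M\ge4s$. This is the second assertion of Theorem \ref{thm:all}. The case $s=2$ gives $\alpha=1$, and the case $s=3$ gives $\alpha=5/4$.

\begin{remark}
For $s=3$ the exponent has a simple interpretation. The sum of the residues of the energies modulo $3$ is almost conserved: it changes only in collisions of total energy at least $9$, such as $(4,5)\to(3,6)$. In the equilibrium used above there are about $N^{1/4}$ particles of energy $3$, and the number of particles of energy $4$ is of order one. A particle of energy $5$ is present with probability of order $N^{-1/4}$, and it meets one of energy $4$ at a rate of order $N^{-1}$. In particular, the slow relaxation exhibited here takes place at a density which tends to zero.
\end{remark}

\subsection{All rational exponents}

We complete the proof of Theorem \ref{thm:all}. The exponent $0$ is attained by the exclusion process $X=\{0,1\}$, for which $\LL=\{0\}$. The exponent $1$ was obtained above.

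Let $P>Q\ge1$ be coprime integers. Put
\[
s=P+Q,\qquad t=(2s+1)Q,\qquad w=(2s+1)P,\qquad c=w-s+1,
\]
and let
\[
\Gamma=\Gamma_0\cup\{c,c+1,\dots\},\qquad\Gamma_0=\{is+jt:\ i,j\in\N\}.
\]
This set is closed under addition. We check that $s,t,c,w$ have the meaning of Subsection 3.1.

The numbers $s$ and $t$ are coprime, $t>s$, and $c>t+s$. So $s$ is the least positive element of $\Gamma$, and $t$ is the least element not divisible by $s$. Every $x\in\Gamma_0$ satisfies $x\ge\psi(x)t$. Since $w+t=(2s+1)s\le st$, we have $\psi(w)=s-1$ and $(s-1)t\ge w$. Therefore $c-1=w-s\notin\Gamma$. So $c$ is as required, and $w$ is the least element of $\Gamma$ with $\psi=s-1$.

It remains to verify \eqref{eq:cond}. Let $x,y\in\Gamma$ with $\psi(x)+\psi(y)\ge s$, and assume $\psi(x)\le\psi(y)$. Then $\psi(x)\ge1$, and there are three cases.
\begin{itemize}
\item If $\psi(x)=1$, then $\psi(y)=s-1$. Hence $x\ge t$ and $y\ge w$.
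\item If $x,y\in\Gamma_0$, then $x+y\ge st\ge w+t$.
\item Otherwise, both values of $\psi$ are at least $2$, and one of $x,y$ is at least $c$. The other is at least $\min\{2t,c\}>t+s$. Hence $x+y>w+t$.
\end{itemize}
By Theorem \ref{thm:semigroup}, the model with $X=\Gamma\cap[0,4c]$ is irreducible and $\alpha(X)=w/t=P/Q$. \qed

\end{document}
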